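# The Price of Unknown Variance for MDL Regression with $\ell_1$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**—For fixed-design Gaussian regression on a dictionary of $p$ terms, Barron and Luo justify the $\ell_1$ multiplier $\sqrt{2\log 2p}$ when the variance is known, and about $\sqrt2$ times as much when it is estimated. We ask whether the increase is needed. For every dictionary, the known-variance multiplier still gives a code, and its total Bhattacharyya risk is at most the resolvability plus an absolute constant. For Kullback risk and sample size $n\ge50$, the resolvability bound holds with a square-root remainder once the multiplier is raised by an explicit factor $b^*$, numerically about $1.07$. For worst-case dictionaries with $\log n\ll\log p\ll n$, the factors $1$ and $b^*$ cannot be lowered, while the covering condition used by Barron and Luo fails below $\sqrt2$. In that regime we also find, to first order, the smallest nondecreasing function of the standardized $\ell_1$ norm that gives a code. The resulting fit is the square-root Lasso.

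## I. INTRODUCTION

The minimum description length (MDL) principle reads a penalized log-likelihood as a codelength. Barron, Huang, Li and Luo [1] gave a covering condition under which the minimizer has risk bounded by the resolvability. Barron and Luo [2] verified the condition for $\ell_1$ penalized regression, but needed a larger multiplier when the variance is estimated along with the coefficients. We determine how much of that increase belongs to the problem and how much to the method.

We observe $y=f^*+\sigma_*Z$, where $Z$ is standard normal in $\mathbb R^n$, and $f^*\in\mathbb R^n$ and $\sigma_*>0$ are arbitrary. The dictionary consists of unit vectors $h_1,\dots,h_p$ in the Euclidean norm $|\cdot|$. The variation of $f$ is $V_f=\min\{\|\theta\|_1:f=\sum_j\theta_jh_j\}$, which is infinite off the span. For $\lambda>0$, the estimator $(\hat f,\hat\sigma)$ achieves
$$L(y)=\min_{f,\sigma}\Big\{\frac{|y-f|^2}{2\sigma^2}+n\log\sigma+\frac{\lambda V_f}{\sigma}\Big\}.\tag{1}$$
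The multiplier $\lambda_n$ of [2] is $\sqrt n\,\lambda$. The criterion of their Theorem 3.2 becomes (1) after $\lambda$ and $\sigma$ are rescaled by factors $1+O(1/n)$. In our units, their multiplier for known variance is
$$\lambda_0=\sqrt{2\log 2p}.$$
For unknown variance it is $(2+1/n)\sqrt{\log 2p}$, with a remainder containing $2\log(4pn)+2\log\sigma^2$.

Put $\varphi(t)=\frac12(t^2-1)-\log t$. The Bhattacharyya and Kullback divergences from the true distribution of the whole sample are
$$d(f,\sigma)=\frac{|f-f^*|^2}{2(\sigma^2+\sigma_*^2)}+n\log\frac{\sigma^2+\sigma_*^2}{2\sigma\sigma_*},\qquad D(f,\sigma)=\frac{|f-f^*|^2}{2\sigma^2}+n\varphi\Big(\frac{\sigma_*}{\sigma}\Big),$$
and $d\le D$. The resolvability, which is $n$ times the index of resolvability, is
$$R=\inf_{f,\sigma}\{D(f,\sigma)+\lambda V_f/\sigma\}.$$

Since $L(cy)=L(y)+n\log c$, the criterion describes the direction of $y$, and the length $|y|$ is sent separately. Let $L_0(y)=\frac n2+n\log(|y|/\sqrt n)$ be the value of (1) with $f$ restricted to be zero. With $\omega$ uniform on the unit sphere, the Kraft sum is
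$$W=E\exp\{L_0(\omega)-L(\omega)\}\ge1 .$$
Thus $L-L_0+\log W$ is a valid codelength for the direction, relative to the uniform code. It is a normalized maximum likelihood code with luckiness, in the terminology of [7].

The covering condition of [1], [2] uses the discrepancy $\mathrm{dis}(f,\sigma)=\log\{p_{f^*,\sigma_*}(y)/p_{f,\sigma}(y)\}-d(f,\sigma)$. It asks for countably many pairs $(f_i,\sigma_i)$, and lengths $l_i$ with $\sum_ie^{-l_i}\le1$, such that for all $y$
$$\inf_i\{\mathrm{dis}(f_i,\sigma_i)+2l_i\}\le\inf_{f,\sigma}\{\mathrm{dis}(f,\sigma)+\mathrm{pen}(f,\sigma)\}.\tag{$*$}$$

One more constant enters the answer. Define
$$\Gamma(\alpha,\tau)=\min_{t>0}\Big\{\frac{(t-\alpha)^2}{2}+\frac t\tau-1-\log\frac t\tau\Big\},$$
$$b^*=\sup_{0\le\alpha\le1,\ \tau>\alpha}\ \min\Big\{\frac{1-\alpha^2}{\tau-\alpha},\ \tau-\frac{\Gamma(\alpha,\tau)}{\tau-\alpha}\Big\}.\tag{2}$$
Taking $\alpha=0.68$, $\tau=1.18$ and $t=0.92$ shows that $b^*>1.06$. If both entries of the minimum are at least $b>0$, then $b\le\tau\le\alpha+(1-\alpha^2)/b\le b/4+1/b$. Hence $b^*\le2/\sqrt3$. The approximate value $1.07$ is not used in any proof.

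Throughout, $C$ denotes an absolute constant, which may change from line to line and which we do not evaluate.

*Theorem 1.1:* For every dictionary and all $f^*,\sigma_*$:

(a) If $\lambda\ge\lambda_0$, then $\log W\le2$ and $E\,d(\hat f,\hat\sigma)\le R+C$.

(b) If $\lambda\ge b^*\lambda_0$ and $n\ge50$, then $E\,D(\hat f,\hat\sigma)\le R+C(1+\sqrt R)$.

We prove sharpness in the regime
$$n\to\infty,\qquad \log n=o(\log p),\qquad\log p=o(n).\tag{3}$$

*Theorem 1.2:* Assume (3), and let $\lambda=b\lambda_0$ with $b>0$ fixed. In each case below there are $\epsilon>0$ and, for all large $n$, a dictionary of $p$ terms and a target with the stated property.

(a) If $b<1$, then $\log W\ge\epsilon n$ and $E\,d(\hat f,\hat\sigma)\ge R+\epsilon n$.

(b) If $b<b^*$, then $R=O(n)$ and $E\,D(\hat f,\hat\sigma)\ge R+\epsilon n$.

(c) If $b<\sqrt2$, and $c_n(\sigma)=o(n)$ for each fixed $\sigma$, then $(*)$ fails for the penalty $\lambda V_f/\sigma+|y-f|^2/(2n\sigma^2)+c_n(\sigma)$.

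The penalty in (c) has the form used in [2]. So their factor $\sqrt2$ cannot be reduced through $(*)$, although neither the code nor the risk requires it.

Städler, Bühlmann and van de Geer [16] studied (1) as a case of mixture regression, using its convexity in $(f/\sigma,1/\sigma)$. Their bounds assume a bounded parameter set. So does the design-free Kullback inequality of Meynet [11], which extends the known-variance work [10] and has leading constant greater than one. Sun and Zhang [17] pointed out an upward bias of $\hat\sigma$. The square-root Lasso [4] and scaled Lasso [18] allow multipliers near $\lambda_0$, with guarantees that require the oracle error to be small relative to the noise. To our knowledge, these works give neither an unrestricted resolvability bound at $\lambda_0$ nor the thresholds of Theorem 1.2.

Section II treats codelength. Section III proves the risk bounds in a stronger form, with a multiplier adapted to the dictionary. Section IV proves Theorem 1.2.

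## II. Information-theoretic validity with unknown variance

We begin with standard facts of Lasso duality. Let
$$K=\{u:\max_j|\langle h_j,u\rangle|\le\lambda\},$$
and let $\Pi$ be the Euclidean projection onto $K$. Then $\lambda V_\beta=\sup_{u\in K}\langle u,\beta\rangle$, and
$$M(z):=\min_\beta\{\tfrac12|z-\beta|^2+\lambda V_\beta\}=\max_{u\in K}\{\langle z,u\rangle-\tfrac12|u|^2\}=\tfrac12|z|^2-\tfrac12\mathrm{dist}(z,K)^2.\tag{4}$$
The function $M$ is convex with gradient $\Pi$. The optimizers are $u=\Pi(z)$ and $\beta=z-u$, and they satisfy $\lambda V_\beta=\langle u,\beta\rangle$.

Now $L(y)=\min_{t>0}\{M(ty)-n\log t\}$. For $y\ne0$ this function of $t$ is strictly convex and tends to infinity at both ends. With $\hat u=\Pi(y/\hat\sigma)$, its stationarity equation gives
$$\langle y,\hat u\rangle=n\hat\sigma,\qquad \hat f=y-\hat\sigma\hat u,\qquad|\hat u|^2+\lambda V_{\hat f}/\hat\sigma=n.\tag{5}$$
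In particular $|\hat u|^2\le n$, and
$$\tfrac n2+n\log\hat\sigma\le L(y)\le n+n\log\hat\sigma.\tag{6}$$

We first compare $W$ with the known-variance Kraft sum $S=(2\pi)^{-n/2}\int e^{-M}$. Use $\beta=r\hat f/\hat\sigma$ in (4), together with (5) and $r-1\le(r^2-1)/2$. This gives $M(ry/\hat\sigma)\le M(y/\hat\sigma)+n(r^2-1)/2$ for $r>0$. Consequently
$$\int_0^\infty t^{n-1}e^{-M(t\omega)}dt\ \ge\ e^{-L(\omega)}\int_0^\infty r^{n-1}e^{-n(r^2-1)/2}dr .$$
Equality holds when $M$ and $L$ are replaced by $|\cdot|^2/2$ and $L_0$. Averaging over $\omega$ and dividing the two relations shows that $W\le S$.

To bound $S$ we use the independent rounding of [6]. Round each coefficient $\theta_j$ without bias to an adjacent multiple $\lambda k_j$ of $\lambda$. The variance is at most $\lambda|\theta_j|$, and $E\lambda|k_j|=|\theta_j|$. Hence for each $z$ some $k\in\mathbb Z^p$ satisfies
$$\tfrac12\Big|z-\lambda\sum_jk_jh_j\Big|^2+\tfrac12\lambda^2\|k\|_1\le M(z).$$
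It follows that $S\le\sum_ke^{-\lambda^2\|k\|_1/2}=\{1+2/(e^{\lambda^2/2}-1)\}^p$.

Next we replace $\lambda V_f/\sigma$ in (1) by $g(V_f/\sigma)$, with $g$ nondecreasing. Write $L_g$ for the infimum and $W(g)$ for its Kraft sum, and call $g$ *valid* if $W(g)\le1$. For $\rho>0$ consider
$$g_\rho(v)=\max_{r\ge0}\Big\{n\log\frac{r+\rho v}{\sqrt n}-\frac{r^2-n}{2}\Big\}.$$
This is an increasing concave function of $\rho v$ that vanishes at zero. The inequality $\log z\le z-1$ gives $g_\rho(v)\le\sqrt n\rho v$. Moreover,
$$L_{g_\rho}(y)=\frac n2+n\log\frac{N(y)}{\sqrt n},\qquad N(y)=\min_f\{|y-f|+\rho V_f\}.\tag{7}$$
Indeed, the choice $r=|y-f|/\sigma$ shows that the left side is at least the right. That choice is the maximizer when $n\sigma^2=|y-f|(|y-f|+\rho V_f)$, which gives equality, as a limit $\sigma\to0$ if $f=y$. The minimization defining $N$ is the square-root Lasso.

By (7), $W(g_\rho)$ is a ratio of volumes. Mourtada [12] developed the link between Gaussian codes and convex geometry for known variance. The integration below is in the spirit of Rogers and Shephard [14].

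Let $B$ be the unit ball, $P$ the convex hull of the $\pm h_j$, and $w=E\max_j|\langle h_j,\omega\rangle|$. Urysohn's inequality [15] states that a compact convex set whose support function has spherical mean $c$ has volume at most $c^n\mathrm{vol}(B)$. If $f$ achieves $N(y)$, then $y\in rB+(v/\rho)P$ whenever $r\ge|y-f|$ and $v\ge\rho V_f$. Therefore
$$\int e^{-N(y)}dy\le\int_0^\infty\!\!\int_0^\infty e^{-r-v}\,\mathrm{vol}\Big(rB+\frac v\rho P\Big)dr\,dv\le \mathrm{vol}(B)\int_0^\infty\!\!\int_0^\infty e^{-r-v}\Big(r+\frac{vw}{\rho}\Big)^ndr\,dv .$$
The left side is $n!\,\mathrm{vol}(B)W(g_\rho)$. Expanding the power gives
$$W(g_\rho)\le\sum_{k=0}^n(w/\rho)^k .$$

Define the critical multiplier of the dictionary by $\lambda_H=\sqrt n\,w$. The even moments of $\sqrt n\langle h_j,\omega\rangle$ are at most those of a standard normal variable, so the usual maximal inequality gives $\lambda_H\le\lambda_0$. We have proved the following.

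*Theorem 2.1:* For every dictionary and every $\lambda>0$,
$$\log W\le\frac{2p}{e^{\lambda^2/2}-1}.$$
If $\lambda\ge\lambda_H$ and $\rho=\lambda/\sqrt n$, then also $W\le W(g_\rho)\le n+1$.

For a converse we use coverings of the sphere. Böröczky and Wintsche [5] show that, for large $n$, the unit sphere can be covered by caps of any given acute radius with no point covered more than $400n\log n$ times. The cap $\{\langle h,\omega\rangle\ge\rho\}$ has probability at least $(1-\rho^2)^{n/2}/(2n)$, by comparison with its base. So $800n^2(\log n)(1-\rho^2)^{-n/2}$ caps suffice. Under (3), their centers provide a dictionary of $p$ terms with
$$P\supset\rho B,\qquad\sqrt n\,\rho=(1-o(1))\lambda_0.\tag{8}$$

For this dictionary $V_f\le|f|/\rho$. Given $r>0$ and $v\ge0$, take $\sigma=|y|/(r+\rho v)$ and $f=\rho vy/(r+\rho v)$ in the definition of $L_g$. Optimizing over $r$ gives $L_0(y)-L_g(y)\ge g_\rho(v)-g(v)$ for every $y\neq0$. Hence
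$$\log W(g)\ge\sup_{v\ge0}\{g_\rho(v)-g(v)\}.\tag{9}$$
With $\rho_0=\lambda_0/\sqrt n\ge\rho$, concavity gives $g_\rho\ge(\rho/\rho_0)g_{\rho_0}$. This identifies the smallest valid penalty.

*Theorem 2.2:* The penalty $g_{\rho_0}+\log(n+1)$ is valid for every dictionary of $p$ terms, and its fit is the square-root Lasso with parameter $\rho_0$. Under (3), every nondecreasing $g$ that is valid for all such dictionaries satisfies $g(v)\ge(1-o(1))g_{\rho_0}(v)$, uniformly in $v\ge0$.

The linear penalty $\lambda_0v$ is the tangent to $g_{\rho_0}$ at the origin. Unlike $g_{\rho_0}$, it always produces a positive variance estimate when $y\ne0$, which is needed for finite divergences.

## III. Statistical risk with unknown variance

By equivariance, take $\sigma_*=1$. We will replace $\hat\sigma$ by a deterministic scale, bound the cost of doing so, and reduce the risk bounds to inequalities among three real numbers.

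**Small values of $\hat\sigma$.** Polar integration gives $\mathrm{vol}\{L\le c\}=W\,\mathrm{vol}\{L_0\le c\}$. By (6) and $\mathrm{vol}(B)\le(2\pi e/n)^{n/2}$,
$$P(\hat\sigma\le\epsilon)\le(2\pi)^{-n/2}\,\mathrm{vol}\{y:\hat\sigma\le\epsilon\}\le W(e\epsilon)^n.\tag{10}$$
Integrating this tail bound gives $E\,n\log_+(1/\hat\sigma)\le n+\log W+1$. Also (6) gives $E\,n\log\hat\sigma\le EL-n/2\le R$.

Since $\hat f-f^*=Z-\hat\sigma\hat u$, the Cauchy–Schwarz inequality yields $d(\hat f,\hat\sigma)\le\frac12(|Z|^2+n)+n|\log\hat\sigma|$. We thus have the crude bound
$$E\,d(\hat f,\hat\sigma)\le R+3n+2\log W+2.\tag{11}$$

**A deterministic scale.** Fix $b\ge1$ and put $\delta^2=E\,\mathrm{dist}(Z,K/b)^2$. This distance is the noise barrier of Bellec [3]. Until the conclusions below, assume
$$n\ge3,\qquad W\le e^n,\qquad\delta\le\sqrt n/10.\tag{12}$$

Let $\tau=1/\bar\sigma$ minimize $EM(ty)-n\log t$. Put $\bar u=\Pi(\tau y)$ and $\bar f=y-\bar\sigma\bar u$. Stationarity gives
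$$E\langle y,\bar u\rangle=n\bar\sigma,\qquad E|\bar u|^2+E\,\lambda\tau V_{\bar f}=n.\tag{13}$$
Define
$$\alpha=\tfrac1nE\langle Z,\bar u\rangle,\qquad a=\tfrac1nE|\bar u|^2,\qquad x=\tau-\alpha,$$
$$m^2=\tfrac1nE|\tau(\bar f-f^*)|^2=x^2+a-\alpha^2,\qquad q^2=m^2+(\tau-1)^2,\qquad\eta=\delta m/\sqrt n .$$
The formula for $m^2$ uses $\tau(\bar f-f^*)=\tau Z-\bar u$.

A monotone Lipschitz map $T$ has $E\langle Z,T(Z)\rangle=E\langle Z,T(Z)-T(0)\rangle\ge0$. Both $\Pi$ and $I-\Pi$ are monotone, so $\alpha\ge0$ and $x\ge0$. By (13) and Cauchy–Schwarz,
$$\alpha^2+|E\bar u|^2/n\le a\le1.\tag{14}$$

Let $\zeta$ be the projection of $Z$ onto $K/b$. Symmetry gives $E\zeta=0$, and $b\zeta\in K$ gives $b\langle\zeta,\bar f\rangle\le\lambda V_{\bar f}$. Hence $bE\langle\zeta,\tau Z-\bar u\rangle\le n(1-a)$. Replacing $\zeta$ by $Z$ changes the expected inner product by at most $\delta\sqrt n\,m$. Thus
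$$x\le\frac{1-a}{b}+\eta.\tag{15}$$
In particular $m\le x+1\le2+m/10$. So $m\le20/9$, $\eta\le1/4$, and
$$\tau\le\alpha+1-\alpha^2+\eta\le\tfrac54+\eta\le\tfrac32.\tag{16}$$

For a lower bound on the resolvability, write $R=\inf_t\{n\varphi(t)+M(tf^*)\}$ and use the point $E\bar u\in K$ in (4). By (13), $\langle f^*,E\bar u\rangle=n(1/\tau-\alpha)$. Completing a square gives
$$\min_{t>0}\{\varphi(t)+t(1/\tau-\alpha)\}=\Gamma(\alpha,\tau)+\tfrac12(1-\alpha^2)-\log\tau.\tag{17}$$
With (14), this yields $R/n\ge\Gamma(\alpha,\tau)+\frac12(1-a)-\log\tau$.

The risks per observation of $(\bar f,\bar\sigma)$ are
$$\bar d=\frac{m^2}{2(1+\tau^2)}+\log\frac{1+\tau^2}{2\tau},\qquad\bar D=\frac{m^2}{2}+\varphi(\tau)=\tau x-\frac{1-a}{2}-\log\tau .$$
We conclude that
$$R/n-\bar D\ \ge\ \Gamma(\alpha,\tau)+(1-a)-\tau x.\tag{18}$$

**The cost of the random scale.** Put $\xi=\sqrt n(\hat\sigma-\bar\sigma)$ and $F=\langle y,\bar u\rangle$. By convexity of $M$, the function $\sigma\mapsto\langle y,\Pi(y/\sigma)\rangle$ is nonincreasing. So (5) and (13) imply
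$$n|\hat\sigma-\bar\sigma|\le|F-EF|.$$
Since $F=\bar\sigma\{M(\tau y)+\frac12|\Pi(\tau y)|^2\}$ and $\Pi$ is 1-Lipschitz, $|\nabla F|\le2|\bar u|$ almost everywhere. Also $|\bar u|\le E|\bar u|+\tau(|Z|+E|Z|)\le C(\sqrt n+|Z|)$. The Gaussian inequality $E(F-EF)^4\le CE|\nabla F|^4$ of [13] now gives $E\xi^4\le C$.

The vectors $\hat f$ and $\bar f$ lie in the normal cones of $K$ at $\hat u$ and $\bar u$, so $\langle\hat f-\bar f,\hat u-\bar u\rangle\ge0$. Take the inner product of $\hat f-\bar f=\bar\sigma(\bar u-\hat u)+(\bar\sigma-\hat\sigma)\hat u$ with $\hat f-\bar f$. The result is $|\hat f-\bar f|\le|\xi|$.

Both losses have the form $\frac12A(\sigma)^2|f-f^*|^2+nG(\sigma)$, where $1/A$ is 1-Lipschitz and $A(\sigma)\le1/\sigma$. In both cases $G\ge0$, $G''$ is bounded on $[e^{-3},\infty)$, and $|G'(\bar\sigma)|\le C|\tau-1|$.

On the event $\hat\sigma\ge e^{-3}$ we have $A(\hat\sigma)|\hat f-f^*|\le e^3|Z|+\sqrt n$. Using $|A(\hat\sigma)-A(\bar\sigma)|\le A(\hat\sigma)A(\bar\sigma)|\hat\sigma-\bar\sigma|$ and Taylor's formula, we obtain on this event
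$$A(\hat\sigma)|\hat f-f^*|\le A(\bar\sigma)|\bar f-f^*|+C|\xi|(1+|Z|/\sqrt n),$$
$$nG(\hat\sigma)\le nG(\bar\sigma)+C\sqrt n\,|\tau-1|\,|\xi|+C\xi^2 .$$
In the first line, the two terms on the right have $L_2$ norms at most $\sqrt n\,m$ and $C$.

On the event $\hat\sigma<e^{-3}$, both losses are at most $2(|Z|^2+n)/\hat\sigma^2$. Since $(|z|^2+n)e^{-|z|^2/2}\le n$, the volume bound in (10) gives
$$E\big[(|Z|^2+n)1\{\hat\sigma\le\epsilon\}\big]\le nW(e\epsilon)^n.$$
Sum over the ranges $2^{-i-1}e^{-3}<\hat\sigma\le2^{-i}e^{-3}$, $i\ge0$. By (12), this event contributes at most $Cne^{-n}$. Altogether,
$$E\,d(\hat f,\hat\sigma)\le n\bar d+C(1+\sqrt n\,q),\qquad E\,D(\hat f,\hat\sigma)\le n\bar D+C(1+\sqrt n\,q).\tag{19}$$

**The Bhattacharyya inequality.** Put $j(\tau)=\frac12(\tau^2-1)-\log\frac{1+\tau^2}{2}$. By (15) we have $1-a\ge x-\eta$, so (18) gives
$$R/n-\bar d\ \ge\ \frac{\tau^2m^2}{2(1+\tau^2)}+j(\tau)+\Gamma(\alpha,\tau)-(\tau-1)x-\eta.\tag{20}$$

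Suppose first that $\tau\le1$. Then $j(\tau)\ge(1-\tau)^2/8$ and $m^2\le2$. The right side of (20) is at least $\tau^2m^2/4+(1-\tau)^2/8-\eta$, while $q^2\le2\tau^2m^2+5(1-\tau)^2$.

Suppose next that $\tau>1$. Here $j'(\tau)\ge\tau-1$, so $j(\tau)\ge(\tau-1)^2/2$. The minimizing $t$ in $\Gamma$ lies in $[\alpha,\tau]$, and $z-1-\log z\ge(1-z)^2/2$ for $0<z\le1$. Therefore
$$\Gamma(\alpha,\tau)\ge\min_t\Big\{\frac{(t-\alpha)^2}{2}+\frac{(\tau-t)^2}{2\tau^2}\Big\}=\frac{x^2}{2(1+\tau^2)}.$$
Substitute $m^2=x^2+a-\alpha^2$ in (20) and note that $x-(\tau-1)=1-\alpha$. The right side is then at least
$$\tfrac12(1-\alpha)^2+\tfrac14(a-\alpha^2)-\eta .$$
Also $\tau-1\le x\le2(1-\alpha)+\eta$, so $q^2\le16(1-\alpha)^2+(a-\alpha^2)+4\eta^2$.

In both cases,
$$R/n-\bar d\ \ge\ q^2/40-2\eta.\tag{21}$$
Since $n\eta\le\delta\sqrt n\,q$, the quadratic term absorbs the terms linear in $\sqrt n\,q$ in (19) and (21). Under (12) we therefore have
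$$E\,d(\hat f,\hat\sigma)\le R+C(1+\delta^2).\tag{22}$$

**The Kullback inequality.** Now take $b=b^*$. If $\tau'>0$, $\tau'\ge\alpha$ and $b^*(\tau'-\alpha)\le1-\alpha^2$, then
$$(\tau'-b^*)(\tau'-\alpha)\le\Gamma(\alpha,\tau').\tag{23}$$
This is trivial for $\tau'=\alpha$. Otherwise it follows from (2) when the last hypothesis is strict, and then by continuity when it is an equality.

Choose $\tau'=\alpha+\min\{x,(1-\alpha^2)/b^*\}$. By (15), $0\le\tau-\tau'\le\eta$. The function $\Gamma$ is nondecreasing in $\tau\ge\alpha$, because its derivative is $(\tau-t)/\tau^2$ at the minimizing $t$. Since all the quantities involved are bounded, (23) gives $\Gamma(\alpha,\tau)\ge(\tau-b^*)x-C\eta$.

Combining this with (15) and (18) gives $\bar D\le R/n+C\eta$. Moreover, (21) and $\bar d\ge0$ imply $nq^2\le C(R+\delta^2)$. If $\delta\le1$, then (19) yields
$$E\,D(\hat f,\hat\sigma)\le R+C(1+\sqrt R).\tag{24}$$

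**Conclusions.** It remains to bound $\delta$ and check (12).

First take $b=1$ and any $\lambda>0$. By (4), $(L_0-L)(\sqrt n\omega)\ge\frac12\mathrm{dist}(\sqrt n\omega,K)^2$. Jensen's inequality gives $E\,\mathrm{dist}(\sqrt n\omega,K)^2\le2\log W$. Since $E(|Z|-\sqrt n)^2\le2$, it follows that $\delta^2\le4(1+\log W)$. If $1+\log W\le n/400$, then (12) holds and (22) applies. Otherwise (11) gives the remainder $C(1+\log W)$ directly.

Next suppose $\lambda\ge b\lambda_H$. The median of a convex function of a Gaussian vector is at most its mean [8], and $E\max_j|\langle h_j,Z\rangle|\le\lambda_H$. So $K/b$ has Gaussian measure at least $1/2$. Gaussian isoperimetry [9] gives $P\{\mathrm{dist}(Z,K/b)>t\}\le P(Z_1>t)$ for $t\ge0$, whence $\delta^2\le1/2$. Since $W\le n+1$, (12) holds for $n\ge50$. For $n<50$, the remainder in (11) is an absolute constant.

We have established the following two theorems. With Theorem 2.1, they contain Theorem 1.1.

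*Theorem 3.1:* For every dictionary, every $\lambda>0$, and all $n,f^*,\sigma_*$,
$$E\,d(\hat f,\hat\sigma)\le R+C(1+\log W)\le R+C\Big(1+\frac{2p}{e^{\lambda^2/2}-1}\Big).$$
If $\lambda\ge\lambda_H$, then $E\,d(\hat f,\hat\sigma)\le R+C$.

*Theorem 3.2:* For every dictionary and all $f^*,\sigma_*$, if $n\ge50$ and $\lambda\ge b^*\lambda_H$, then
$$E\,D(\hat f,\hat\sigma)\le R+C(1+\sqrt R).$$

Theorem 3.1 also covers multipliers below $\lambda_0$. For example, $\lambda^2=2\log(1+p/k)$ gives a remainder of order $1+k$.

COMMENT ON KNOWN VARIANCE: The factor $b^*$ is caused by estimating the variance. If $\sigma=1$ is known, put $u=\Pi(y)$, and let $Q=E|Z-u|^2$ be the mean squared error of the fit $y-u$. Taking expectations in $\langle\zeta-u,y-u\rangle\le0$, with $b=1$, gives $Q\le\langle f^*,Eu\rangle+\delta\sqrt Q$. By (4) and $|Eu|^2\le Q$, we get $Q/2\le M(f^*)+\delta\sqrt Q$. Here $Q/2$ is the Kullback risk and $M(f^*)$ is the resolvability, so the analogue of Theorem 3.2 already holds at $\lambda=\lambda_H$.

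## IV. SHARPNESS OF THE MULTIPLIERS

We now prove Theorem 1.2. Assume (3), with $\lambda=b\lambda_0$ and $\sigma_*=1$.

**Part (a).** Use the dictionary (8). In (9), take $g(v)=\lambda v$ and $\rho v=(1/b-b)\sqrt n$, and use $r=b\sqrt n$ in the definition of $g_\rho$. This gives $\log W\ge n\varphi(b)-o(n)$, and $\varphi(b)>0$.

For the risk take $f^*=0$, so that $R=0$. Since $K\subset(\lambda/\rho)B$, equation (5) gives $\hat\sigma\le\lambda|Z|/(n\rho)$. This bound tends in probability to $b<1$. The variance term of $d$ then has expectation at least $\epsilon n$.

**Part (b).** By part (a) and $d\le D$, we may assume $1\le b<b^*$. Choose $(\alpha,\tau)$ for which both entries in (2) exceed $b$. Then $\tau>1$.

Increase $\alpha$ until the first entry equals $b$, which happens before $\alpha=1$. The second entry does not decrease, because $\Gamma(\cdot,\tau)$ is convex and vanishes at $\tau$. With $x=\tau-\alpha$ and $s=1/\tau-\alpha$, we now have
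$$bx=1-\alpha^2,\qquad\tau s=(b-\alpha)x>0,\tag{25}$$
and $(\tau-b)x>\Gamma(\alpha,\tau)$.

We construct a dictionary in which the terms used to fit the signal also fit part of the noise. Write $u'$ for the component of $u$ orthogonal to the coordinate vectors $e_1,e_2$. In that subspace, take $\lfloor p/2\rfloor-1$ unit vectors $h'_j$ as in (8). Put
$$\gamma=(\lambda\sqrt n)^{1/2},\qquad\kappa=\lambda/\gamma,\qquad\kappa'=(1-\alpha/b)\kappa,$$
so that $\kappa\to0$ and $\gamma=o(\sqrt n)$. The dictionary consists of
$$\sqrt{1-\kappa'^2}\,h'_j\pm\kappa'e_1\qquad\text{and}\qquad\kappa e_1\pm\sqrt{1-\kappa^2}\,e_2,$$
with one term repeated if $p$ is odd. The target is $f^*=(ns/\gamma)e_1$.

The last two terms show that $\lambda V_{f^*}\le ns$. Taking $f=f^*$ in the resolvability and using (17),
$$R/n\le\Gamma(\alpha,\tau)+\tfrac12(1-\alpha^2)-\log\tau.\tag{26}$$

To locate the estimator, consider $\Psi(u)=n\log(\langle y,u\rangle/n)-|u|^2/2$ on $K\cap\{\langle y,u\rangle>0\}$. By (5), its gradient at $\hat u$ is $\hat f/\hat\sigma$, which lies in the normal cone of $K$. So $\hat u$ maximizes $\Psi$, and $\Psi(\hat u)-\Psi(u)\ge|\hat u-u|^2/2$ for every feasible $u$.

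Put $r=|\hat u'|/\sqrt n\le1$ and $z=\hat u_1/\gamma$. The constraints from the first group of terms give $r+(b-\alpha)z\le b+o(1)$. Also $\langle y,\hat u\rangle/n\le sz+r+o_P(1)$. Use $\log X\le\tau X-1-\log\tau$ and $-r^2/2\le\alpha^2/2-\alpha r$. By (25),
$$\frac{\Psi(\hat u)}{n}\le x\{r+(b-\alpha)z\}-1+\frac{\alpha^2}{2}-\log\tau+o_P(1)\le-\frac{\alpha^2}{2}-\log\tau+o_P(1).$$

With probability tending to one, $\max_j|\langle h'_j,Z\rangle|\le\lambda_0$. On that event $u^\circ=\alpha Z'+\gamma e_1$ belongs to $K$. Its value $\Psi(u^\circ)/n$ tends in probability to $-\alpha^2/2-\log\tau$, matching the upper bound.

Hence $|\hat u-u^\circ|^2=o_P(n)$. Since $\Psi(\hat u)=n\log\hat\sigma-|\hat u|^2/2$, it also follows that $\hat\sigma\to1/\tau$ in probability. Therefore
$$\frac{D(\hat f,\hat\sigma)}{n}=\frac{|Z/\hat\sigma-\hat u|^2}{2n}+\varphi(1/\hat\sigma)\ \longrightarrow\ \frac{x^2}{2}+\varphi(\tau)$$
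in probability. Fatou's lemma, (25) and (26) give
$$\liminf\frac{E\,D(\hat f,\hat\sigma)-R}{n}\ge(\tau-b)x-\Gamma(\alpha,\tau)>0 .$$

**Part (c).** Use the dictionary (8) and $f^*=0$. Each $e^{-\mathrm{dis}(f_i,\sigma_i)/2}$ has expectation one, so $(*)$ would imply
$$E\sup_{f,\sigma}\exp\{-\tfrac12\mathrm{dis}(f,\sigma)-\tfrac12\mathrm{pen}(f,\sigma)\}\le1.\tag{27}$$
Fix $\sigma>0$ so small that $b'=b\sqrt{(1+\sigma^2)/2}<1$.

The product $p_{0,1}(y)e^{-\mathrm{dis}(f,\sigma)/2}$ is the normal density with mean $f/(1+\sigma^2)$ and coordinate variance $2\sigma^2/(1+\sigma^2)$. Substitute $y=\sigma\sqrt{2/(1+\sigma^2)}\,z$ and $f=\sigma\sqrt{2(1+\sigma^2)}\,\beta$. Then (27) implies, for standard normal $z$,
$$E\sup_\beta\exp\Big\{\langle\beta,z\rangle-\frac{|\beta|^2}{2}-b'\lambda_0V_\beta-\frac{|y-f|^2}{4n\sigma^2}\Big\}\le e^{c_n(\sigma)/2}.$$

Choose $\beta=(1-b')z$. By (8), $\lambda_0V_\beta\le(1+o(1))\sqrt n\,|\beta|$, and the last term in the exponent has bounded expectation. Jensen's inequality gives $c_n(\sigma)\ge n(1-b')^2-o(n)$, contrary to hypothesis. This completes the proof of Theorem 1.2.

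Part (c) shows where the factor $\sqrt2$ comes from. Condition $(*)$ must control every candidate variance on every data set. For candidates much smaller than the true variance, it effectively divides the multiplier by $\sqrt2$.

The estimator itself stays away from such candidates. For $\lambda\ge\lambda_H$ and $n\ge50$, (16) and the moment bound on $\xi$ give
$$\hat\sigma/\sigma_*\ge\tfrac45-O_P(n^{-1/2}),$$
uniformly over dictionaries and targets. The constant $4/5$ is sharp. The construction in part (b) uses only (25) to identify the limit of $\hat\sigma$, and with $b=1$, $\alpha=1/2$ and $\tau=5/4$ that limit is $4/5$.
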